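# Differencing in the Partial Linear Model When the Error Density Is Irregular and Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y=X'\beta+f(U)+\epsilon$, where $f$ is $\alpha$-Hölder on $[0,1]^d$, the design is bounded and nondegenerate, and the error density is unknown. The density is bounded, has finite variance, and is irregular of order $\kappa\in(0,2)$ in a Fourier sense. A jump corresponds to $\kappa=1$, and no shape restriction is imposed. For independent $X$ and $U$ we determine the minimax rates for $\beta$ and for $f$ (modulo constants), up to arbitrarily small powers of $n$. The rate $n^{-\zeta}$ for $\beta$ is faster than $n^{-1/2}$ and has three regimes. If $E(X|U)$ is $\gamma$-Hölder, this exponent is attainable if and only if $\alpha+\gamma\ge d\zeta$. The exponent is the same as if $f$ were known if and only if $\alpha\ge d$ and $\kappa\ge1/2$. The upper bounds are attained by a difference based procedure that uses the smoothness indices but not $\kappa$.

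**Keywords and phrases:** Adaptation, difference sequence, infinite Fisher information, minimax rate, partial linear model.

## 1. Introduction

A basic question about a semiparametric model is how much its unknown functions cost in estimating its parameters. We ask this for

$$Y_i=X_i'\beta+f(U_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the observations are i.i.d., $X_i\in\mathbb R^p$, $U_i\in[0,1]^d$, and $\epsilon_i$ is independent of $(X_i,U_i)$ with unknown density $q$.

For $d=1$, Wang, Brown and Cai [20] showed that least squares on differenced data has the Gaussian efficient variance when $\alpha+\gamma>1/2$. Here $\alpha$ and $\gamma$ are the smoothness indices of $f$ and $h(u)=E(X|U=u)$. When $X$ and $U$ are independent, any $\alpha>0$ suffices to do as well as least squares with $f$ known.

Their errors need only have finite variance. For irregular errors, such as uniform or exponential ones, least squares is the wrong benchmark, because rates faster than $n^{-1/2}$ are possible. The two unknown functions then interact. The fine structure of $q$ is visible only after $f$ has been removed accurately, and removing $f$ that accurately requires the fine structure of $q$.

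### Literature Review

Differencing was applied to (1) in [22]. The condition $\alpha+\gamma>d/2$ also appears for series estimators [5], and related lower bounds are in [17]. For errors with finite Fisher information, adaptation to the error density is classical [19, 1, 18]; see [23] for recent work on nonparametric regression.

Irregular parametric models are treated in [10, 2], and nonparametric regression with one-sided errors in [7, 12]. Closest to our rates is the work of Reiß and Selk [16]. They obtain $n^{-(2\alpha+1)/(2\alpha+2)}$ for linear functionals of an $\alpha$-Hölder boundary, $\alpha\le1$, when the error density is known to jump at its endpoint.

Fast rates with an unknown error density have been obtained for location and linear models under symmetry and further restrictions [14, 4, 3, 21]. It is shown in [4] that adaptation can fail even for symmetric unimodal densities. We know of no earlier minimax rate for (1) with an irregular error density of unknown shape.

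### Main Results

Put $D=d/\alpha$, let $\kappa$ be the order of irregularity defined in (3) below, and set

$$\zeta=\zeta(\kappa,D)=\begin{cases}\dfrac{2+D}{2\kappa+2D}, & D\ge1 &\text{(Case I)},\\[2mm] \dfrac{3}{2\kappa+2}, & D\le1,\ \kappa\ge\frac12&\text{(Case II)},\\[2mm] \dfrac{2+D}{1+2\kappa+D}, & D\le1,\ \kappa\le\frac12&\text{(Case III)}.\end{cases}\tag{2}$$

Under the assumptions of Section 2, the minimax rates are $n^{-\zeta}$ for $\beta$ and $n^{-2\zeta\alpha/(2\alpha+d)}$ for $f$, up to arbitrarily small powers of $n$. In Case I only ignorance of $f$ affects the exponent, in Case II only ignorance of $q$, and in the interior of Case III both do. For dependent covariates, the exponent $\zeta$ is attainable exactly when $\alpha+\gamma\ge d\zeta$. Formally setting $\kappa=2$ gives $\zeta=1/2$ and the threshold of [20].

### Estimation Procedure

The procedure alternates between two operations at successively finer scales. It learns a score function from pairwise differences of residuals, and it uses that score to improve the fit. At the end, ordinary least squares is applied to local differences of transformed responses. Criteria built from pairwise differences of residuals appear in [8, 9], and scores smoothed at a finite scale in [19, 6].

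Section 2 treats independent covariates and Section 3 dependent ones. Section 4 compares the rates with those available when $f$ or $q$ is known. Section 5 contains the proofs.

## 2. Independent Case

Let $\lfloor\alpha\rfloor$ be the largest integer smaller than $\alpha$, and let $\Lambda^\alpha(B)$ be the usual Hölder ball on $[0,1]^d$. Throughout we assume:

- $U$ has a density between $1/B$ and $B$, and $f\in\Lambda^\alpha(B)$;
- $|X|\le B$ and $\mathrm{Var}(X|U)\succeq B^{-1}I$;
- $q\le B$, $E\epsilon^2\le B$, and the characteristic function $\hat q$ satisfies

$$\int_{-T}^{T}\omega^2|\hat q(\omega)|^2\,d\omega\ \ge\ T^{2-\kappa}/B\qquad\text{for all }T\ge1.\tag{3}$$

Here $0<\kappa<2$. For the lower bounds, $B$ must exceed a constant depending on $\kappa$ and $p$. Let $\mathcal P_\kappa$ be the set of such models with $X$ independent of $U$.

Condition (3) concerns only the law of the difference $\epsilon_1-\epsilon_2$, and it forces infinite Fisher information. By Wiener's theorem on atoms, a density of bounded variation with a jump satisfies it with $\kappa=1$ and some $B$. A constant can be moved between $f$ and $\epsilon$, so we measure errors in $f$ by $\|g\|_\circ=\inf_c\|g-c\|_\infty$.

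We now define the estimators. Fix a small $\delta>0$ and put $\eta=n^{-\delta}$. Every operation below uses a fresh sample of size $n$. The number of operations is bounded, so splitting one sample changes only constants.

Let $K$ be an even Schwartz function whose Fourier transform lies in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. Put $K_t(x)=K(x/t)/t$ and

$$v(t,S)=\frac1S+\frac1{nS^2t^3}.$$

A *local fit of side $\ell$* is computed as follows. Partition $[0,1]^d$ into dyadic cubes of side $\ell$, and the sample into $\lceil\log^2n\rceil$ groups. In each cube and group, regress the response on $X$ and the monomials of degree at most $\lfloor\alpha\rfloor$ in rescaled coordinates. Take coordinatewise medians over the groups. Return the piecewise polynomial $\tilde f$ and the coefficient $\tilde\beta$ from the first cube.

**Step 1.** Start with $t=1$ and a local fit of $Y$ with $\ell^\alpha\asymp\eta^2$.

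**Step 2.** With residuals $R=Y-X'\tilde\beta-\tilde f(U)$, compute from two separate samples

$$\hat\psi(y)=-\frac1n\sum_jK_t'(y-R_j),\qquad \hat S=\frac1n\sum_i\hat\psi'(R_i).$$

Accept $t$ if $\hat S>0$ and

$$v(t,\hat S)\le n\eta^{5+3D}t^{2+D}.\tag{4}$$

If $t$ is accepted, compute a new local fit, with $\ell^\alpha\asymp\eta^3t$, of the working responses

$$\tilde Y=X'\tilde\beta+\tilde f(U)+\hat\psi(R)/\hat S.\tag{5}$$

Then replace $t$ by $\eta t$ and repeat. Stop at the first rejection, or when $t<n^{-1/D}$.

**Step 3.** Select the accepted $t$ with the smallest value $\hat v=v(t,\hat S)$. Keep its $\hat\psi$ and $\hat S$, and the fit from which they were computed. If no scale is accepted, return the initial fit.

**Step 4.** Partition $[0,1]^d$ into dyadic cubes of side $w$, with $1\le nw^d<2^d$. Let $k-1$ be the dimension of the space of polynomials of degree at most $\lfloor\alpha\rfloor$. In each cube $c$ with at least $k$ points, take the first $k$. Choose a difference sequence, depending only on their locations, with

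$$\sum_l a_l^2=1,\qquad \sum_la_lP(U_l)=0\quad\text{for all such polynomials }P.$$

With $Z_c=\sum_la_lX_l$, replace $\tilde\beta$ by

$$\Big(\sum_cZ_cZ_c'\Big)^{-1}\sum_cZ_c\sum_la_l\tilde Y_l.\tag{6}$$

Repeat $\lceil(1+1/D)/\delta\rceil$ times, updating only $\tilde\beta$ in (5). The result is $\hat\beta$.

**Step 5.** Starting again from Step 3, apply the local fit to (5) the same number of times, with $\ell^\alpha\asymp(\hat v/n)^{1/(2+D)}$ and with $\hat\psi,\hat S$ fixed. The resulting function is $\hat f$.

**Theorem 1** *For every $\nu>0$, if $\delta$ is sufficiently small, then for every $\kappa\in(0,2)$,*

$$\sup_{\mathcal P_\kappa}P\big(|\hat\beta-\beta|>n^{-\zeta+\nu}\big)\to0,\qquad \liminf_{n}\inf_{\check\beta}\sup_{\mathcal P_\kappa}P\big(|\check\beta-\beta|\ge n^{-\zeta-\nu}\big)\ge\frac12 .$$

We summarize such a pair of statements by saying that the *minimax exponent* is $\zeta$.

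**Theorem 2** *The minimax exponent for $f$ over $\mathcal P_\kappa$ under the loss $\|\cdot\|_\circ$ is $2\zeta\alpha/(2\alpha+d)$, and $\hat f$ attains it. The exponent is the same when $\beta$ is known.*

**Remark 1** These are the classical rates at sample size $n^{2\zeta}$. For $d=\kappa=1$ we have $\zeta=(2\alpha+1)/(2\alpha+2)$ when $\alpha\le1$, which is the exponent of [16]. For all $\alpha\ge1$ it stays at $3/4$. In the interior of Case III, $\beta$ is estimated faster than $1/n$.

**Remark 2** The results concern the worst case over the class (3). The least favorable densities are random Fourier series, and shape restrictions may allow faster rates. We do not determine logarithmic factors, and the procedure is not tuned for small samples.

## 3. Dependent Case

Let $\mathcal P_{\kappa,\gamma}$ be defined as $\mathcal P_\kappa$, with independence replaced by the condition that each coordinate of $h$ lies in $\Lambda^\gamma(B)$, $\gamma>0$. In Step 4 we now use difference sequences that annihilate polynomials of degree at most $\lfloor\alpha\vee\gamma\rfloor$.

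**Theorem 3** *For every $\nu>0$ and sufficiently small $\delta$,*

$$\sup_{\mathcal P_{\kappa,\gamma}}P\Big(|\hat\beta-\beta|>n^{\nu}\big(n^{-\zeta}+n^{-(\alpha+\gamma)/d}\big)\Big)\to0 .$$

*Hence the minimax exponent is $\zeta$ when $\alpha+\gamma\ge d\zeta$. If $\alpha+\gamma<d\zeta$, there is $c>0$ such that*

$$\liminf_n\inf_{\check\beta}\sup_{\mathcal P_{\kappa,\gamma}}P\big(|\check\beta-\beta|\ge n^{-\zeta+c}\big)\ge\frac12 .$$

*Theorem 2 holds over $\mathcal P_{\kappa,\gamma}$ for every $\gamma>0$.*

**Remark 3** No smoothness of the design density is needed. For $d=\kappa=1$, every $\gamma>0$ suffices once $\alpha\ge1/\sqrt2$. We do not determine the exact exponent below the threshold.

## 4. Comparison with Known Components

**Theorem 4** *Consider the class $\mathcal P_{\kappa,\gamma}$.*

*(i) If $f$ is known and $q$ is unknown, the minimax exponent for $\beta$ is $\zeta(\kappa,0)$. This exponent is attainable with $f$ unknown if and only if $\alpha\ge d$ and $\kappa\ge1/2$.*

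*(ii) Suppose $\alpha+\gamma>d\zeta$. Knowledge of $q$ raises the worst-case exponent for $\beta$ if and only if $\alpha>d$.*

**Remark 4** Part (i) also holds over $\mathcal P_\kappa$. So the requirement $\alpha>0$ of [20] for doing as well as with known $f$ becomes $\alpha\ge d$ for every $\kappa\in[1/2,2)$. For $\kappa<1/2$ no finite smoothness suffices.

## 5. Proofs

Constants in $\lesssim$ may depend on the class and on $\delta$. We write $a\preccurlyeq b$ if $a\lesssim n^{C\delta}b$ with $C$ independent of $\delta$. "With high probability" means with probability tending to one uniformly over the class. We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $t_*$ equal $n^{-1/(\kappa+D)}$, $n^{-1/(\kappa+1)}$ and $n^{-2/(1+2\kappa+D)}$ in Cases I, II and III respectively. In all three cases,

$$nt_*^{\kappa+D}\ge1,\qquad n^2t_*^{1+2\kappa+D}\ge1,\qquad t_*^{2-\kappa}+t_*^{1-2\kappa}/n\asymp n^{1-2\zeta}.\tag{7}$$

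In Cases I and III we also have $n^{-\zeta}=t_*^{1+D/2}$.

### 5.1. Technical Lemmas

The first two lemmas concern the estimator.

**Lemma 1** *Suppose $|E(\tilde Y|X,U)-X'\beta-f(U)-c|\le b$ for a constant $c$, $\mathrm{Var}(\tilde Y|X,U)\le\sigma^2$, and $n\ell^d\ge\eta^{-1}$. With high probability, the local fit satisfies*

$$|\tilde\beta-\beta|+\|\tilde f-f-c\|_\infty\lesssim b+\ell^\alpha+\sigma(n\ell^d)^{-1/2}\log n .$$

**Proof.** On each cube the regressors are bounded. Their Gram matrix is bounded below, by the assumptions on $\mathrm{Var}(X|U)$ and the design density. On the cube, $f$ is within $C\ell^\alpha$ of a polynomial. By Chebyshev's inequality, each group attains the stated accuracy with probability at least $3/4$. The medians fail with probability at most $e^{-c'\log^2n}$, and there are at most $n$ cubes. ∎

Call a fit *$t$-accurate* if its cubes satisfy $\ell^\alpha\asymp\eta^2t$ and $n\ell^d\ge\eta^{-1}$, and if $|\tilde\beta-\beta|+\|\tilde f-f-c\|_\infty\le\eta t$ for some $c$. Since $\hat\psi(R)$ involves only differences of residuals, we may take $c=0$. Then $R=\epsilon+\Delta(X,U)$ with $|\Delta|\lesssim\eta t$. Define

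$$\Gamma(x)=EK_t(x+\epsilon_1-\epsilon_2),\qquad S=-\Gamma''(0),\qquad G(x)=\int\hat\psi(y+x)q(y)\,dy .$$

**Lemma 2** *For $t\le1$ we have $t^{\kappa-2}\lesssim S\lesssim t^{-2}$. For a $t$-accurate fit, the following hold with high probability. The scale $t$ is accepted if (4) holds with $S/2$ in place of $\hat S$. If $t$ is accepted, then $\hat S=S(1+O(\eta^2))$ and, uniformly in $|x|\lesssim\eta t$,*

$$G'(x)=\hat S(1+O(\eta^2)),\qquad |G(0)|\lesssim\eta t\hat S,\qquad |G^{(r)}(x)|\lesssim\hat St^{1-r}\quad(1\le r\le\lfloor\alpha\rfloor+1),\tag{8}$$

*and $\mathrm{Var}\{\hat\psi(\epsilon+x)\,|\,\hat\psi\}\lesssim\hat S^2v(t,S)\log n$.*

**Proof.** We have $\Gamma(x)=(2\pi)^{-1}\int\hat K(t\omega)|\hat q(\omega)|^2\cos(\omega x)\,d\omega$. The bounds on $S$ follow from (3) and $\int q^2\le B$. The support of $\hat K$ gives

$$\|\Gamma^{(r+2)}\|_\infty\lesssim St^{-r},\qquad \|K_t^{(r+1)}*q\|_2^2\lesssim St^{-2r}\qquad(r\ge0).$$

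Now $EG(x)=-E\Gamma'(x-\Delta)$ and $\Gamma$ is even. Hence $EG$ satisfies (8) with $S$ in place of $\hat S$. The residuals have density at most $B$, so

$$\mathrm{Var}\,G^{(r)}(x)\lesssim\frac{St^{-2r}}n,\qquad E\|\hat\psi^{(r)}\|_2^2\lesssim t^{-2r}\Big(S+\frac1{nt^3}\Big)=t^{-2r}S^2v(t,S).\tag{9}$$

It follows that, with high probability,

$$|\hat S-S|\lesssim\eta^2S+\frac{\log n}{t\sqrt n}\Big(S+\frac1{nt^3}\Big)^{1/2}.$$

Let $S_0$ give equality in (4), and put $S_1=S\vee S_0$. The last term is at most $S_1\{v(t,S_1)/n\}^{1/2}t^{-1}\log n\le S_1\eta^{5/2}\log n$. Thus $|\hat S-S|\lesssim\eta^2S_1$, which proves the claims about acceptance and $\hat S$.

On acceptance, $(S/n)^{1/2}\lesssim St\eta^{5/2}$. The remaining claims follow from (9), Markov's inequality, and the bound $\sup_{|x|\le t}g^2\lesssim\int_{-t}^t(g^2/t+tg'^2)$ applied to the derivatives of $G-EG$. ∎

We next construct the least favorable errors. Give the circle $\mathbb R/2\pi\mathbb Z$ its uniform probability measure, with $L^2$ norm $\|\cdot\|$. For $j\ge0$ put $T_j=2^j$, $t_j=2^{-j}$, and

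$$P_j(y)=2A_j\sum_{T_j\le k<2T_j}\cos(ky+\theta_k),\qquad A_j=c_0(j+1)^2T_j^{-(1+\kappa)/2}.$$

For independent uniform phases, Hoeffding's inequality on a grid of $CT_j$ points gives the Salem–Zygmund bound (see [13])

$$P(\|P_j\|_\infty>1/4)\le CT_j\exp\{-c/(A_j^2T_j)\}.\tag{10}$$

Choose $c_0$ so that this is at most $1/2$ and $A_j\le1/16$ for all $j$. Our prior takes the levels $j$ independent, with uniform phases conditioned on $\|P_j\|_\infty\le1/2$. The law of each $P_j$ is rotation invariant.

A *labelled error* is a pair $(L,\epsilon^\circ)$, where $P(L=j)=\lambda_j\propto(j+1)^{-2}$ and $\epsilon^\circ$ has density $1+P_L$ on the circle. Let $N\sim N(0,1)$ be independent of this pair, and let $\epsilon$ be the representative of $\epsilon^\circ$ in $(N-\pi,N+\pi]$. Its density is

$$q=q_0\Big(1+\sum_j\lambda_jP_j\Big),\qquad \hat q_0(\omega)=e^{-\omega^2/2}\,\frac{\sin\pi\omega}{\pi\omega}.$$

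The Fourier coefficients of the periodic factor have modulus of order $(1+|k|)^{-(1+\kappa)/2}$. Also, $\hat q_0$ decays rapidly and vanishes at the nonzero integers. Hence $|\hat q(k+u)|\gtrsim(1+|k|)^{-(1+\kappa)/2}$ for all integers $k$ and all $|u|$ below a fixed constant. So every such $q$ satisfies our assumptions for large $B$.

For any signal $F$, the observation $F+\epsilon$ is a function of

$$(L,\quad F+\epsilon^\circ\bmod2\pi,\quad F+N).\tag{11}$$

It therefore suffices to prove lower bounds for (11). Put $\mu_j=A_j^2T_j\min(1,nA_j^2)$.

**Lemma 3** *Let $\bar P_j$ be the posterior mean of $P_j$ given at most $3n$ labelled errors. Then $E\|\bar P_j\|^{2r}\le C_r\mu_j^r$ for every integer $r\ge1$.*

**Proof.** Condition on the labels, and let $y_1,\dots,y_m$ be the errors of level $j$. We have $\|\bar P_j\|^2=2A_j^2\sum_k|z_k|^2$, where $z_k$ is the posterior mean of $e^{i\theta_k}$. By Jensen's inequality, in bounding the moments of $z_k$ we may reveal the other phases.

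Let $P_{j,-k}$ be $P_j$ without its $k$th term. By (10), $\|P_{j,-k}\|_\infty\le1/2-2A_j$ outside an event of probability $O(T_j^{-a})$, for every $a$. When this bound holds, $\theta_k$ is conditionally uniform, and its log likelihood is

$$\text{const}+2A_j\,\mathrm{Re}\Big(e^{i\theta_k}\sum_l\frac{e^{iky_l}}{1+P_{j,-k}(y_l)}\Big)+O(mA_j^2).$$

Given all the phases, the summands are independent and bounded, with mean $O(A_j)$. The modulus of the posterior mean is at most a constant times the oscillation of the log likelihood. Its $L^{2r}$ norm is therefore $O(\min(1,A_j\sqrt n))$. Minkowski's inequality finishes the proof. ∎

**Lemma 4** *Among at most $3n$ labelled errors, shift $m$ specified ones by fixed amounts of size at most $t$. With the phases integrated out, the squared Hellinger distance between the original and shifted laws is $O(m\rho(t))$, where*

$$\rho(t)=\sum_j\min(1,t^2T_j^2)\,\mu_j .$$

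*For fixed phases the same holds with $A_j^2T_j$ in place of $\mu_j$.*

**Proof.** The fixed phase statement follows from $1+P_j\ge1/2$ and Parseval's identity. For random phases, condition on the labels. The levels are then independent, so it suffices to treat one level, with $M$ observations of which $m$ are shifted.

Suppose $tT_j\ge1$. Compare the original law with the law in which these $m$ observations are replaced by independent uniform variables. By the chain rule and Lemma 3, the Kullback–Leibler divergence is $O(m\mu_j)$. The comparison law is unchanged by the shifts, so the triangle inequality for $H$ applies.

Suppose $tT_j<1$, and let $J$ be the $M\times M$ Fisher information matrix for coordinate shifts. Its diagonal entries are

$$J_{11}=E\int\frac{(\bar P_j')^2}{1+\bar P_j}\lesssim T_j^2\mu_j,$$

where $\bar P_j$ is based on the other observations. The off-diagonal entries are equal, by exchangeability, and the rows sum to zero, by rotation invariance. Hence $J\preceq2J_{11}I$. A shift by the vector $x$ has $H^2\le x'Jx/4\lesssim mt^2T_j^2\mu_j$. ∎

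For $n^{-C}\le t\le1$, summation gives

$$\rho(t)\preccurlyeq t^\kappa,\qquad \rho(t)\preccurlyeq t^2n^{(2-\kappa)/(1+\kappa)}\ \ (\kappa\ge\tfrac12),\qquad \rho(t)\preccurlyeq nt^{1+2\kappa}\ \ (\kappa\le\tfrac12).\tag{12}$$

The first bound also holds for fixed phases.

Cases I and III require a prior on $f$ that hides the fine levels of $q$. In Case I we fix the phases, so that $q$ is known. In Case III they are random. Let $U$ be uniform.

Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]^d$, and supported in $[-2,2]^d$. A *layer of height $r$* is the random function

$$r\sum_{z\in\mathbb Z^d}\xi_z\,\chi(u/\ell-z),\qquad \ell=(r/\eta)^{1/\alpha},$$

where the $\xi_z$ are i.i.d. with a $C^\infty$ density supported in $[-1,1]$. Its Hölder norm is $O(\eta)$. Take independent layers $g_*$ of height $r_*=\eta^2t_*$ and $g_j$ of height $r_j=t_j/\eta$, for

$$j\in\mathcal J=\{j:\ n^{-3/\kappa}\le t_j\le\eta^4t_*\}.$$

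Denote their widths by $\ell_*$ and $\ell_j$. Their sum $g$ has Hölder norm $o(1)$.

We enlarge (11) once more. In place of $g(U_i)+N_i$, we reveal each layer at $U_i$ with independent Gaussian noise of variance $1/(|\mathcal J|+1)$. Given the design, let $\mathbf P_x$ be the law of these data after $x_i$ is added to the $i$th circle observation and to one of the $i$th Gaussian observations. This experiment generates the observations $g(U_i)+x_i+\epsilon_i$. Distances between the laws $\mathbf P_x$ are translation invariant.

**Lemma 5** *Let $x=\sum_c\sigma_cx_c$, with fixed vectors $x_c$ and independent uniform signs $\sigma_c$. Then*

$$\{E\,\mathrm{TV}(\mathbf P_x,\mathbf P_{-x})\}^2\lesssim\sum_cH^2(\mathbf P_{x_c},\mathbf P_{-x_c}).$$

**Proof.** Since the signs are independent, mutual information satisfies $I(\sigma;\text{data})\le\sum_cI(\sigma_c;\text{data}\,|\,\sigma_{-c})$. Each term is a Jensen–Shannon divergence, which is at most a constant times the corresponding $H^2$. Pinsker's inequality bounds the mean distance from $\mathbf P_x$ to the mixture over $\sigma$. The same bound holds for $\mathbf P_{-x}$. ∎

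The next lemma is the main step of the lower bounds. Let $\mathbf e_i$ be the $i$th unit vector, and put

$$H_i(\tau)=\sup_{|u|\le\tau}H^2(\mathbf P_0,\mathbf P_{u\mathbf e_i}),\qquad m_{ij}=\#\{l\ne i:|U_l-U_i|_\infty\le3\ell_j\},\qquad \bar m_j=nt_j^D.$$

Note that $Em_{ij}\preccurlyeq\bar m_j$. Let $\mathcal E$ be the event that the support of each bump of $g_*$ contains at most $Cn\ell_*^d$ design points. For small $\delta$, $n\ell_*^d$ grows polynomially, so $P(\mathcal E)\to1$.

**Lemma 6** *In Cases I and III, on $\mathcal E$, for all $y>0$,*

$$nH_i(yn^{-\zeta})\preccurlyeq(y+y^2)\Big\{1+\sum_{j\in\mathcal J}\Big(\frac{t_j}{t_*}\Big)^\kappa\frac{m_{ij}}{\bar m_j}\Big\}+\frac1n .$$

### 5.2. Proof of Lemma 6

Put $\tau=yn^{-\zeta}$. Shifting the Gaussian observation costs $O(\tau^2\log n)$ in $H^2$, which is within the bound because $\zeta>1/2$.

Given $L_i=j$ and all the other data, the $i$th circle observation has density $1+E[P_j(\cdot-g(U_i))\,|\,\text{other data}]$. This is at least $1/2$, and its frequencies are below $2T_j$. The cost of shifting it is therefore at most a constant times

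$$\sum_j\min(1,\tau^2T_j^2)M_j,\qquad M_j=E\big\|E[P_j(\cdot-g(U_i))\,|\,\text{other data}]\big\|^2.\tag{13}$$

Revealing further information can only increase $M_j$.

We always have $M_j\le2A_j^2T_j$. In Case III we also have $M_j\lesssim\mu_j$, by revealing $g$ and using Lemma 3. So the levels with $t_j>\eta^4t_*$ contribute $\preccurlyeq y^2/n$ to (13), and those with $t_j<n^{-3/\kappa}$ contribute $O(n^{-2})$. It remains to treat $j\in\mathcal J$.

*Reduction to two unknowns.* Let $\xi$ be the coefficient of the bump of $g_j$ centered nearest to $U_i$. In Case III, reveal all other coefficients of $g$ and put $\Phi=P_j$. In Case I, also keep hidden the coefficient $\xi_*$ of the nearest bump of $g_*$, and put $\Phi=P_j(\cdot-r_*\xi_*)$. That bump equals 1 on the whole support of the bump of $\xi$. In both cases, up to a known rotation,

$$P_j(\cdot-g(U_i))=\Phi(\cdot-r_j\xi).$$

Call the $m\le m_{ij}$ other circle observations in the support of the bump of $\xi$ the *inner* observations. Once the effects of $\xi$ and of the revealed coefficients are removed, they are i.i.d. given $\xi_*$ in Case I, and given the phases in Case III. Let $\mathcal S$ consist of the circle observations outside this support and the Gaussian data on all layers except $g_j$.

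Let $z_N$ be the posterior mean of $\Phi$ given $\mathcal S$ and $N$ of these conditionally i.i.d. observations. Put

$$(N_0,Q)=(\lceil n\ell_*^d\rceil,\ A_j^2/r_*)\ \text{ in Case I},\qquad (N_0,Q)=(n,\ \mu_j)\ \text{ in Case III}.$$

We claim that

$$E\|z_N\|^{2r}\lesssim_rQ^r\qquad(N\le N_0+m).\tag{14}$$

In Case III this is Lemma 3. In Case I, let $\varpi$ be the posterior density of $r_*\xi_*$. Parseval's identity gives $\|z_N\|^2\lesssim A_j^2\int\varpi^2$. The prior density is $O(1/r_*)$, so two applications of Jensen's inequality give

$$E\Big(\int\varpi^2\Big)^r\lesssim_r r_*^{-r}\,E\big(p_{\xi_*}/p_{\xi_*'}\big)^r,$$

where $p_{\xi_*}$ is the likelihood and $\xi_*'$ is an independent copy of $\xi_*$. On $\mathcal E$, only $O(N_0)$ observations depend on $\xi_*$. The circle densities lie in $[1/2,3/2]$, so each observation contributes a factor at most $\exp(C_rr_*^\kappa\log^Cn)$ to the last expectation. Since $N_0r_*^\kappa\lesssim\eta^{D+2\kappa}$, the product is bounded. This proves (14).

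*The inner observations say little about $\Phi$.* Give the statistician $N$ additional observations of the same kind, unaffected by $\xi$, with $N$ uniform on $\{0,\dots,N_0-1\}$. Averaging over the amount of side information is a device used in [15]. The sequence $(z_N)$ is a martingale, so telescoping gives

$$E\|z_{N+m}-z_N\|^2=\frac1{N_0}\sum_{l<N_0}\big(E\|z_{l+m}\|^2-E\|z_l\|^2\big)\lesssim\frac{mQ}{N_0}.\tag{15}$$

Given $\xi$ and all available data, the posterior mean of $\Phi$ is $z_{N+m}$. Hence

$$M_j\lesssim mQ/N_0+E\big\|E[z_N(\cdot-r_j\xi)\,|\,\text{data}]\big\|^2 .$$

*The data say little about $\xi$.* The function $z_N$ is determined by the data, and its frequencies satisfy $|k|r_j\ge\eta^{-1}$. Averaging its rotations over the smooth prior of $\xi$ therefore gives norm $O(n^{-a})$ for every $a$. Averaging over the posterior instead adds at most $2\|z_N\|\mathsf T$, where $\mathsf T$ is the total variation distance between the posterior and the prior.

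By the triangle inequality and convexity, $E\mathsf T^2$ is at most four times the mean squared Hellinger distance between the laws of the data at $\xi$ and at $0$. Lemma 4 gives

$$E\mathsf T^2\lesssim m\rho(r_j)+(m+1)r_j^2\log n.$$

In Case I we first reveal $\xi_*$ and use the fixed phase version. By (14), $\|z_N\|^2\le Q/\eta$ outside an event of probability $O(n^{-a})$, for every $a$. Combining these bounds,

$$M_j\preccurlyeq Q\{m/N_0+m\rho(r_j)+(m+1)t_j^2\}+n^{-3}.\tag{16}$$

*Summation.* Put $x=t_j/t_*\le1$, so that $\tau T_j=yt_*^{D/2}/x$. We omit the negligible last term of (16).

In Case I, $Q\preccurlyeq t_j^\kappa x$, $1/N_0+\rho(r_j)\preccurlyeq t_*^\kappa$, and $\bar m_jt_*^\kappa=x^D\le x$. Thus

$$nM_j\preccurlyeq t_*^{-D}x^{2+\kappa}(1+m/\bar m_j).$$

Multiplication by $\tau^2T_j^2$ gives $y^2x^\kappa(1+m/\bar m_j)$.

In Case III, $Q+\rho(r_j)\preccurlyeq nt_j^{1+2\kappa}$ and $t_j^2\le t_j^D$. Thus

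$$nM_j\preccurlyeq\big(x^{1+2\kappa+D}+t_*^{-D}x^{2+4\kappa+D}\big)(1+m/\bar m_j).$$

Bound $\min(1,\tau^2T_j^2)$ by $\tau T_j$ for the first term and by $\tau^2T_j^2$ for the second. This gives at most $(y+y^2)x^\kappa(1+m/\bar m_j)$. Summing in (13) proves the lemma. ∎

### 5.3. Proofs of Theorems

**Upper bounds in Theorems 1–3.** All statements in this part hold with high probability. By Lemma 1, the initial fit is 1-accurate for small $\delta$.

Suppose the fit is $t$-accurate and $t$ is accepted. By Lemma 2, the working responses have conditional mean $X'\beta+f(U)+\text{const}+O(\eta^3t)$ and conditional variance $O(v(t,S)\log n)$. Since $v(t,S)\gtrsim t^2$, condition (4) gives $n\ell^d\gtrsim\eta^{-5}$ for the new cubes. By Lemma 1, the new fit has error $O(\eta^{5/2}t\log^2n)$, so it is $\eta t$-accurate.

By Lemma 2,

$$v(t,S)\lesssim t^{2-\kappa}+t^{1-2\kappa}/n .$$

The first two relations in (7) show that every scale of Step 2 above $n^{C\delta}t_*$ is accepted, with $C$ independent of $\kappa$. The third then gives

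$$\hat v/n\preccurlyeq n^{-2\zeta}.\tag{17}$$

Consider one iteration of Step 4, with $|\tilde\beta-\beta|\lesssim\eta t$. By (8),

$$\tilde Y=X'\beta+\tilde f(U)+G\big((f-\tilde f)(U)\big)/\hat S+O(\eta^2|\tilde\beta-\beta|)+\text{noise},$$

where the noise has conditional mean zero and variance $O(\hat v\log n)$. The differences annihilate $\tilde f$.

Rescale a cube of the fit to unit size. There $(f-\tilde f)/t$ has bounded $\alpha$-Hölder norm, by Taylor's theorem and the equivalence of norms on polynomials. By (8), so does $G(f-\tilde f)/(\hat St)$. Therefore $b_c=\sum_la_lG((f-\tilde f)(U_l))/\hat S$ satisfies

$$|b_c|\lesssim t(w/\ell)^\alpha\lesssim\min(t,\ \eta^{-2}w^\alpha).$$

Given the $U_i$, the $Z_c$ are independent and bounded, with $|EZ_c|\lesssim w^\gamma$ and $EZ_cZ_c'\succeq B^{-1}I$. In the independent case $EZ_c=0$. The number of usable cubes is of order $n$. Hence $\sum_cZ_cZ_c'\succeq c'nI$ and

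$$\frac1n\Big|\sum_cZ_cb_c\Big|\lesssim w^\gamma\min(t,\eta^{-2}w^\alpha)+\frac{t\log n}{\sqrt n}.$$

Since $t^2\lesssim\hat v$, the error after (6) is at most a constant times

$$\eta^2|\tilde\beta-\beta|+(\hat v/n)^{1/2}\log n+w^\gamma\min(t,\eta^{-2}w^\alpha).$$

The last term is absent in the independent case. For small $\delta$ the error remains $O(\eta t)$, so the bound can be iterated. With (17), this proves the upper bounds for $\beta$.

In Step 5, (4) again gives $n\ell^d\gtrsim\eta^{-5}$. By (8) and Lemma 1, each iteration multiplies $|\tilde\beta-\beta|+\|\tilde f-f\|_\circ$ by $O(\eta^2)$ and adds $O((\hat v/n)^{1/(2+D)}\log^2n)$. The additive constant stays $O(\eta t)$, so (8) continues to apply. Thus $\|\hat f-f\|_\circ\preccurlyeq n^{-2\zeta/(2+D)}$. This argument does not use the smoothness of $h$.

**Lower bound in Theorem 1.** Let $X$ be uniform on $\{-1,1\}^p$, and compare $\beta=\tau\mathbf e_1$ with $\beta=-\tau\mathbf e_1$, where $\tau=n^{-\zeta-\nu}$. It suffices to show that the total variation distance between the two mixtures tends to zero.

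In Case II take $f=0$. By Lemma 4 and (12), the squared Hellinger distance is $O(n\rho(2\tau)+n\tau^2)=o(1)$.

In Cases I and III take $f=g$. Apply Lemma 5, with the first coordinates of the $X_i$ as signs. On $\mathcal E$, the square of the conditional distance is $O(\sum_iH_i(2\tau))$. By Lemma 6, its expectation is $\preccurlyeq n^{-\nu}+n^{-1}$. Choose $\delta$ small.

**Lower bound in Theorem 2.** Let $\beta=0$. Compare $f=0$ with a single bump of height $t$ and width $(t/\eta)^{1/\alpha}$. By Lemma 4, the mean squared Hellinger distance is $\preccurlyeq nt^D\{\rho(t)+t^2\}$. Take $t=n^{-2\zeta/(2+D)-\nu/2}$. The three bounds in (12), used in Cases I, II and III respectively, show that this tends to zero for small $\delta$.

**Lower bound in Theorem 3.** The lower bound with exponent $\zeta$ follows from Theorem 1. Now suppose $\alpha+\gamma<d\zeta$. This excludes Case II, where $\alpha\ge d$ and $\zeta\le1$. We perturb $f$ and $h$ together, in the manner of [17].

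Fix a small $c_1>0$. Partition $[0,1]^d$ into cubes of side $w$ with $nw^d\asymp n^{-c_1}$. In each cube $c$ take a smooth bump $0\le\chi_c\le1$ that equals 1 outside a boundary layer of width $w'=wn^{-c_1}$. Let $b=\eta w'^\gamma$ and $0<a\le\eta w'^\alpha$. Draw the $\xi_c$ independently from $\frac12N(b,1)+\frac12N(-b,1)$.

Write $X$ for the first coordinate of the regressor; the others are independent uniform signs. For $u\in c$, set

$$P(X=x\,|\,U=u)=\frac{\exp\{xb\xi_c\chi_c(u)\}}{2\cosh\{b\xi_c\chi_c(u)\}},\qquad x=\pm1 .$$

The two hypotheses are

$$f=g\pm a\sum_c\xi_c\chi_c,\qquad \beta=\mp ab\,\mathbf e_1 .$$

With probability tending to one, $\max_c|\xi_c|\le\log n$, and then both models lie in $\mathcal P_{\kappa,\gamma}$. The law of the covariates is the same under the two hypotheses.

Given the covariates, the $\xi_c$ are independent, with densities proportional to $\exp\{b\sigma\xi-V(\xi)\}$. Here $\sigma=\sum_{i\in c}\chi_c(U_i)X_i$, and $V$ is even with $V''\ge1-b^2\ge1/2$. For $\sigma\ge0$, this law lies in likelihood ratio order between its reflection and that reflection shifted by $4b\sigma$. The case $\sigma<0$ is symmetric. So two copies $\xi_c,\xi_c'$, coupled through opposite quantiles, satisfy $|\xi_c+\xi_c'|\le4b|\sigma|$.

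Use $\xi_c$ under the first hypothesis and $\xi_c'$ under the second. Half the difference between the two signals at $i\in c$ is

$$x_i=\tfrac a2\{(\xi_c+\xi_c')\chi_c(U_i)-2bX_i\}.$$

If $i$ is alone in its cube and outside the boundary layer, the posterior of $\xi_c$ is $N(bX_i,1)$, and $x_i=0$. Call the other points *bad*. Each point is bad with probability $O(n^{-c_1})$. With probability tending to one, every cube holds a bounded number of points, and then $|x_i|\le Cab$.

Given the $U_i$, the blocks $(x_i)_{i\in c}$ are independent. Each is symmetric, because we can reverse the signs of $X_i,\xi_c,\xi_c'$ within its cube. By convexity, translation invariance, Lemma 5 and the triangle inequality for $H$, it suffices to show that

$$\sum_iE\big[1_{\mathcal E}\,1\{i\text{ bad}\}\,H_i(Cab)\big]\to0.\tag{18}$$

Summing over the possible neighbors of $i$ gives $E[1\{i\text{ bad}\}m_{ij}]\preccurlyeq n^{-c_1}(1+\bar m_j)$. We use this when $\bar m_j\ge1$. When $\bar m_j<1$, (7) gives $(t_j/t_*)^D<t_*^\kappa$, so $(t_j/t_*)^\kappa$ is polynomially small.

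Lemma 6 now bounds the sum in (18) by $\preccurlyeq(y+y^2)n^{-c_2}+n^{-1}$. Here $y=Cab\,n^\zeta$, and $c_2\in(0,c_1]$ does not depend on $\delta$. Because $(\alpha+\gamma)/d<\zeta$, we can choose $a$ with $ab=n^{-\zeta+c_2/4}$ when $c_1$ and $\delta$ are small. Then (18) holds for small $\delta$.

**Proof of Theorem 4.** If $f$ is known, subtract it and apply Theorem 3 with arbitrarily large $\alpha$. This gives the upper bound with exponent $\zeta(\kappa,0)$. For the lower bound, compare $\beta=\pm\tau\mathbf e_1$ as above. By Lemma 4 and (12), the squared Hellinger distance is $O(n\rho(2\tau)+n\tau^2)=o(1)$ for $\tau=n^{-\zeta(\kappa,0)-\nu}$.

By (2), for $D>0$ we have $\zeta(\kappa,D)=\zeta(\kappa,0)$ exactly when $D\le1$ and $\kappa\ge1/2$. In that region $\alpha+\gamma>d\ge d\zeta$, so Theorem 3 applies. This proves (i).

For $\alpha\le d$, the lower bound in Theorem 1 used a single known density $q$, so knowledge of $q$ does not raise the worst-case exponent.

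If $q$ is known, subtract $E\epsilon$ from the initial $\tilde f$. Run the procedure with $\hat\psi=-K_t'*q$, $\hat S=S$ and $v(t,S)=1/S$. Then $G=-\Gamma'$ and $G(0)=0$, so no additive constant accumulates, and the proof of the upper bound is otherwise unchanged. All scales above $n^{-1/(\kappa+D)+C\delta}$ are now accepted. The exponent attained is

$$\min\Big\{\frac{2+D}{2\kappa+2D},\ \frac{\alpha+\gamma}d\Big\},$$

which exceeds $\zeta$ when $D<1$ and $\alpha+\gamma>d\zeta$. This proves (ii). ∎
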